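# A short proof of the rate of convergence of the integrated depth for noisy random functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagy and Ferraty (2019) obtained a uniform rate of convergence for the Fraiman–Muniz integrated depth of Hölder continuous random functions that are observed at random points, with noise independent of the curves, and then kernel smoothed. We give a short, self-contained proof of their theorem under its original assumptions. The key observation is that, outside an event of small probability, the smoothing error is dominated by a random variable independent of the curve. Nothing deeper than Doob's maximal inequality is needed. The argument also gives faster rates. For Lipschitz curves with uniformly Lipschitz marginal distribution functions, and bandwidths of the optimal order, the rate $n^{-1/2}$ is attained when the $n$th curve is observed at about $n^{r}$ points with $r\ge 3/2$. The earlier theorem requires $r>3$.

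*Keywords:* Data depth, Functional data, Measurement error, Rate of convergence, Smoothing

*AMS subject classifications:* Primary 62G20; Secondary 62G08

## 1. Introduction

Functional observations usually reach the statistician as finitely many noisy measurements. These are smoothed, and the resulting curves are then treated as if they were the original ones. For any procedure applied in this way, one would like to know how much accuracy is lost in the smoothing.

We consider this question for the integrated depth of Fraiman and Muniz [4], which measures the centrality of a function by averaging the univariate depths of its values. A general theory of such depths is given in [11]; for later extensions see [3,12]. Rates of convergence for a different functional, the $h$-depth, are studied in [14].

For kernel smoothed data, the rate of convergence of the integrated depth is the main result of Nagy and Ferraty [10, Theorem 6]. Theirs is the only proof known to us. It compares the smoothed sample with the unobserved one, and has four ingredients:

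1. a bound on the mean integrated squared error of the smoother, adapted from Györfi et al. [7];
2. a pathwise inequality for empirical distribution functions, taken from an argument of Bott et al. [1];
3. a bound for the unobserved sample, derived from the Dvoretzky–Kiefer–Wolfowitz inequality, Donsker's theorem, and a limit theorem of Grinblat [6];
4. a lemma that carries stochastic orders through a Legendre transform.

The proof given here uses none of these. We compare the empirical distribution function of the smoothed values with its own expectation. The smoothed values are independent, so the fluctuation is at most $4/\sqrt n$ in mean, however good or bad the smoother is. What remains is the bias, which involves one curve at one point. There, outside an event of small probability, the smoothing error is dominated by a variable that depends only on the observation points and the noise. Conditionally on that variable, smoothing can do no more than shift the marginal distribution function by a known amount.

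The individual tools are standard. Bias and fluctuation are separated in the same way by Jochmans and Weidner [9], who expand the bias for identically distributed noisy scalar observations with a smooth underlying density. Enclosing an event between two shifted events is the device behind Slutsky's lemma and behind [1]. The covering inequality (6) below is a classical property of concentration functions [8]. Chebyshev's inequality is a familiar way to control the denominator of a kernel estimator, and Lemma 1 is the textbook symmetrization argument; see [13, Chapter II]. Our contribution is to combine these tools through the independent bound on the smoothing error.

Section 2 describes the model. In Section 3 we state a bound for a single smoothed curve, the resulting bound for the depth, and the theorem of Nagy and Ferraty, followed by the improved rates. Section 4 discusses the scope of the argument. All proofs are in the Appendix.

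## 2. Integrated depth for noisy functional data

We work in the model of [10]. Let $X\sim P$ be a jointly measurable random function with paths in $L^2[0,1]$, and let $F_t$ be the distribution function of $X(t)$. Independent copies $X_1,X_2,\ldots$ of $X$ are observed through

$$X^*_{i,j}=X_i(T_{i,j})+\varepsilon_{i,j},\qquad j\in\{1,\ldots,m_i\}.$$

The points $T_{i,j}$ are drawn independently from a distribution $P_T$ on $[0,1]$. Given these points, the errors $\varepsilon_{i,j}$ are independent and centred, with variances $\sigma^2(T_{i,j})$. The arrays $(T_{i,j},\varepsilon_{i,j})_{j\le m_i}$ are independent of one another and of the curves.

For a measurable kernel $K$ and bandwidths $h_{m_i}>0$, the $i$th curve is reconstructed by

$$\widetilde X_i(t)=\frac{\sum_{j=1}^{m_i}X^*_{i,j}K\{(t-T_{i,j})/h_{m_i}\}}{\sum_{j=1}^{m_i}K\{(t-T_{i,j})/h_{m_i}\}},\tag{1}$$

with $\widetilde X_i(t)=0$ if the denominator vanishes. We write $\widetilde P_n$ for the empirical measure of $\widetilde X_1,\ldots,\widetilde X_n$, and $\widetilde F_{n,t}$ for the empirical distribution function of their values at $t$.

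The assumptions are those of [10]. Their condition (A1\*) is split here into (H) and (M).

- (**H**) For some $L>0$ and $\beta\in(0,1]$, almost surely $|X(t)-X(t')|\le L|t-t'|^\beta$ for all $t,t'\in[0,1]$.
- (**M**) $\sup_{t\in[0,1]}\mathrm E\,X(t)^2<\infty$.
- (**A2**) $b\,\mathbf 1(|u|\le r_0)\le K(u)\le B\,\mathbf 1(|u|\le R)$ for all $u$, where $0<b<B$ and $0<r_0\le R$.
- (**A3**) $P_T$ has a density that is at least $c_T>0$ on $[0,1]$.
- (**A4**) $\sigma^2(t)\le\sigma^2<\infty$ for all $t$.
- (**A5**) $h_{m_i}\to0$ and $m_ih_{m_i}\to\infty$ as $i\to\infty$.
- (**A6**) Every $F_t$ is absolutely continuous.

**Definition** ([4]). The integrated depth of $x\in L^2[0,1]$ with respect to $P$ is

$$aD(x;P)=\int_0^1\Big[\tfrac12-\big|\tfrac12-F_t\{x(t)\}\big|\Big]\,\mathrm dt.\tag{2}$$

Its sample version $aD(x;\widetilde P_n)$ has $\widetilde F_{n,t}$ in place of $F_t$.

The map $p\mapsto\frac12-|\frac12-p|$ is 1-Lipschitz. Therefore, as in [10],

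$$\sup_{x\in L^2[0,1]}|aD(x;\widetilde P_n)-aD(x;P)|\le\Delta_n,\qquad\text{where}\quad\Delta_n=\int_0^1\sup_{u\in\mathbb R}|\widetilde F_{n,t}(u)-F_t(u)|\,\mathrm dt.\tag{3}$$

By right continuity, suprema over $u$ may be taken over the rationals, so $\Delta_n$ is a random variable. All our bounds for the depth are obtained as bounds for $\Delta_n$.

## 3. Rates of convergence

The accuracy of the $i$th reconstruction is described by

$$\rho_i=h_{m_i}^\beta+(m_ih_{m_i})^{-1/2},\tag{4}$$

and the regularity of the marginal distributions by

$$\delta(z)=\sup_{t\in[0,1]}\,\sup_{u\in\mathbb R}\,\{F_t(u+z)-F_t(u)\},\qquad z\ge0.\tag{5}$$

The function $\delta$ is non-decreasing, is bounded by 1, and satisfies $\delta(1)>0$. An interval of length $z$ is covered by $\lceil z/\eta\rceil$ intervals of length $\eta$, so

$$\delta(z)\le(1+z/\eta)\,\delta(\eta)\qquad\text{for all }z\ge0,\ \eta>0.\tag{6}$$

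Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model and on the bandwidth sequence, but never on $i$, $n$, $t$ or $u$.

### 3.1. Rate for a single smoothed function

Our first result concerns the distribution of the smoothed value $\widetilde X_i(t)$.

**Theorem 1.** *Under (H) and (A2)–(A5), for all $i\ge1$, $t\in[0,1]$ and $u\in\mathbb R$,*

$$\big|\mathsf P\{\widetilde X_i(t)\le u\}-F_t(u)\big|\le C\,\delta(\rho_i).$$

### 3.2. Rate for the integrated depth

Adding the sampling fluctuation to this bias gives a bound for every sample size.

**Theorem 2.** *Under (H) and (A2)–(A5), for all $n\ge1$,*

$$\mathrm E\,\Delta_n\le\frac4{\sqrt n}+\frac Cn\sum_{i=1}^n\delta(\rho_i).$$

The theorem of Nagy and Ferraty concerns bandwidths of the optimal order,

$$c\,m_i^{-1/(2\beta+1)}\le h_{m_i}\le C\,m_i^{-1/(2\beta+1)}.\tag{7}$$

This choice is written with the symbol $\mathcal O$ in [10, (10)], but both inequalities are used there to derive formula (11) of that paper. Theorem 2 covers the other bandwidths allowed by (A5) as well.

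Let $\delta_F$ be any uniform modulus of continuity of $\{F_t:t\in[0,1]\}$, that is, a continuous non-decreasing function with $\delta_F(0)=0$ and $\delta_F\ge\delta$. Let $g^*(\mu)=\sup_{\nu>0}\{\nu\mu-g(\nu)\}$ be the Legendre transform of $g(\nu)=\delta_F(1/\nu)$. The substitution $\eta=1/\nu$ gives

$$-g^*(-\mu)=\inf_{\eta>0}\{\mu/\eta+\delta_F(\eta)\},\qquad\mu>0.\tag{8}$$

Finally, put

$$\gamma=\frac{\beta}{2\beta+1},\qquad\mu_n=\frac1n\sum_{i=1}^nm_i^{-\gamma}.$$

**Theorem 3** (Nagy and Ferraty [10, Theorem 6]). *Assume (H), (M), (A2)–(A6) and (7).*

*(i) We have*

$$\sup_{x\in L^2[0,1]}|aD(x;\widetilde P_n)-aD(x;P)|=\mathcal O_P\big[\max\{-g^*(-\mu_n),\,n^{-1/2}\}\big].$$

*(ii) If $\delta_F(\eta)=\kappa\eta^\alpha$ with $\kappa>0$ and $\alpha\in(0,1]$, then*

$$\sup_{x\in L^2[0,1]}|aD(x;\widetilde P_n)-aD(x;P)|=\mathcal O_P\big\{\mu_n^{\alpha/(1+\alpha)}\big\}.$$

*(iii) If in addition $m_n\ge c\,n^r$ for some $r>0$ and all $n$, in particular if $m_n\sim n^r$, then*

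$$\sup_{x\in L^2[0,1]}|aD(x;\widetilde P_n)-aD(x;P)|=\begin{cases}\mathcal O_P\{n^{-r\gamma\alpha/(1+\alpha)}\}&\text{if }r<1/\gamma,\\ \mathcal O_P[\{\ln(n)/n\}^{\alpha/(1+\alpha)}]&\text{if }r=1/\gamma,\\ \mathcal O_P\{n^{-\alpha/(1+\alpha)}\}&\text{if }r>1/\gamma.\end{cases}$$

Condition (M) is never used in our proof. As in [10], the role of (A6) is to guarantee that a modulus $\delta_F$ exists; see also [5]. For completeness, here is the reason. If $t_k\to t$, $z_k\downarrow0$ and $\eta_k=L|t_k-t|^\beta$, then (H) gives

$$F_{t_k}(u+z_k)-F_{t_k}(u)\le F_t(u+z_k+\eta_k)-F_t(u-\eta_k).$$

The right-hand side tends to zero uniformly in $u$, because $F_t$ is uniformly continuous. Compactness of $[0,1]$ now gives $\delta(0+)=0$. Being monotone and subadditive, $\delta$ is then continuous, and is itself a modulus.

Theorem 2 contains more than is needed for Theorem 3.

**Corollary 1.** *Assume (H), (A2)–(A5), (7), and $\delta(\eta)\le\kappa\eta^\alpha$ for all $\eta>0$, where $\kappa>0$ and $\alpha\in(0,1]$. Then*

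$$\mathrm E\,\Delta_n\le\frac4{\sqrt n}+\frac Cn\sum_{i=1}^nm_i^{-\alpha\gamma}.$$

*If also $m_n\ge c\,n^r$ for some $r>0$ and all $n$, then $\mathrm E\,\Delta_n=\mathcal O\{n^{-\min(1/2,\,r\alpha\gamma)}\}$.*

The last rate is strictly faster than that of Theorem 3(iii), except when $\alpha=1$ and $r>1/\gamma$, where both are $n^{-1/2}$. It equals $n^{-1/2}$ for every $\alpha\in(0,1]$ as soon as $r\ge1/(2\alpha\gamma)$. For $\alpha=\beta=1$ this condition reads $r\ge3/2$.

## 4. More general settings

The form of the depth enters only through (3). The results therefore extend to integrals of any jointly measurable univariate depth that is Lipschitz in the distribution with respect to the Kolmogorov distance, uniformly in the point. Examples are the halfspace depth $\min\{F(u),1-F(u-)\}$ and the simplicial-type depth $F(u)\{1-F(u-)\}$.

Independence of the errors within a curve is used only for the second bound in (A.1). That bound, and hence every result above, remains true if the errors are conditionally centred and their conditional covariance matrix, given the observation points, has all eigenvalues at most $\sigma^2$.

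On the other hand, the argument relies on the independence of the reconstructions, and on the independence of each curve from its observation points and errors. We do not claim the improved rates for the general approximants of [10, Theorem 7].

## Appendix. Proofs of the theoretical results

### A.1. Proof of Theorem 1

Fix $i$ and $t$. Drop the index $i$, and write $h$ for the bandwidth. Put

$$K_j=K\{(t-T_j)/h\},\qquad S=\sum_{j=1}^mK_j,\qquad s=\mathrm E\,S.$$

The set $[t-r_0h,t+r_0h]\cap[0,1]$ has length at least $\min(r_0h,1)$, and the bandwidths are bounded by (A5). Thus (A2) and (A3) give $s\ge bc_Tm\min(r_0h,1)\ge c\,mh$, so that $1/s\le C\rho^2$. Since $K_j^2\le BK_j$, independence and (A4) give

$$\operatorname{var}S\le Bs,\qquad\mathrm E\Big(\sum_{j=1}^mK_j\varepsilon_j\Big)^2\le\sigma^2Bs.\tag{A.1}$$

Define

$$A=\{S<s/2\},\qquad Z=L(Rh)^\beta+\frac2s\,\Big|\sum_{j=1}^mK_j\varepsilon_j\Big|.$$

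By (A.1) and the inequalities of Chebyshev and Jensen,

$$\mathsf P(A)\le4B/s\le C\rho^2,\qquad\mathrm E\,Z\le L(Rh)^\beta+2\sigma\sqrt{B/s}\le C\rho.\tag{A.2}$$

Only points with $|T_j-t|\le Rh$ receive positive weight in (1). Hence, by (H), almost surely outside $A$,

$$|\widetilde X(t)-X(t)|=\frac1S\,\Big|\sum_{j=1}^mK_j\{X(T_j)-X(t)\}+\sum_{j=1}^mK_j\varepsilon_j\Big|\le Z.$$

The variable $Z$ is a function of the observation points and the errors alone, so it is independent of $X(t)$. Consequently $\mathsf P\{X(t)\le u\pm Z\}=\mathrm E\,F_t(u\pm Z)$, and

$$\mathrm E\,F_t(u-Z)-\mathsf P(A)\le\mathsf P\{\widetilde X(t)\le u\}\le\mathrm E\,F_t(u+Z)+\mathsf P(A).$$

Subtract $F_t(u)$, and apply (6) with $\eta=\rho$ and then (A.2):

$$\big|\mathsf P\{\widetilde X(t)\le u\}-F_t(u)\big|\le\mathrm E\,\delta(Z)+\mathsf P(A)\le(1+\mathrm E\,Z/\rho)\,\delta(\rho)+\mathsf P(A)\le C\delta(\rho)+C\rho^2.$$

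Finally, (6) with $z=1$ gives $\rho\le(1+\rho)\delta(\rho)/\delta(1)$. The $\rho_i$ are bounded by (A5), so $\rho^2\le C\delta(\rho)$. □

### A.2. Proof of Theorem 2

For fixed $t$, the variables $\widetilde X_1(t),\ldots,\widetilde X_n(t)$ are independent. Lemma 1 in Appendix A.4 and Theorem 1 give

$$\begin{aligned}\mathrm E\sup_u|\widetilde F_{n,t}(u)-F_t(u)|&\le\mathrm E\sup_u|\widetilde F_{n,t}(u)-\mathrm E\,\widetilde F_{n,t}(u)|+\sup_u|\mathrm E\,\widetilde F_{n,t}(u)-F_t(u)|\\&\le\frac4{\sqrt n}+\frac Cn\sum_{i=1}^n\delta(\rho_i).\end{aligned}$$

Integrate over $t\in[0,1]$ and use Fubini's theorem. □

### A.3. Proofs of Theorem 3 and Corollary 1

Under (7) we have $\rho_i\le Cm_i^{-\gamma}$. By (6), Theorem 2 becomes

$$\mathrm E\,\Delta_n\le\frac4{\sqrt n}+\frac Cn\sum_{i=1}^n\delta(m_i^{-\gamma}).\tag{A.3}$$

In view of (3) and Markov's inequality, it suffices to compare the deterministic right-hand side with the stated rates.

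*Part (i).* For all $z,\eta>0$ we have $\delta(z)\le z/\eta+\delta_F(\eta)$. Indeed, the first term is at least 1 if $z\ge\eta$, and the second is at least $\delta(z)$ otherwise. Averaging over $z=m_1^{-\gamma},\ldots,m_n^{-\gamma}$ yields

$$\frac1n\sum_{i=1}^n\delta(m_i^{-\gamma})\le\mu_n/\eta+\delta_F(\eta).\tag{A.4}$$

Take the infimum over $\eta$ and use (8).

*Part (ii).* For $\eta=\mu_n^{1/(1+\alpha)}$, the right-hand side of (A.4) equals $(1+\kappa)\mu_n^{\alpha/(1+\alpha)}$. Since $\mu_n\ge m_1^{-\gamma}/n$ and $\alpha/(1+\alpha)\le1/2$, we also have $n^{-1/2}\le C\mu_n^{\alpha/(1+\alpha)}$.

*Part (iii).* For $a>0$, the bound $\sum_{i=1}^ni^{-a}\le1+\int_1^nv^{-a}\,\mathrm dv$ shows that $n^{-1}\sum_{i=1}^ni^{-a}$ is $\mathcal O(n^{-a})$, $\mathcal O\{\ln(n)/n\}$ or $\mathcal O(n^{-1})$ according as $a<1$, $a=1$ or $a>1$. Apply this with $a=r\gamma$ in part (ii). □

*Corollary 1.* Insert $\delta(\eta)\le\kappa\eta^\alpha$ into (A.3), and use the same sum with $a=r\alpha\gamma$. □

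### A.4. An auxiliary result

The following classical bound does not require identically distributed variables. We include its proof.

**Lemma 1.** *For independent real random variables $Y_1,\ldots,Y_n$,*

$$\mathrm E\sup_{u\in\mathbb R}\Big|\sum_{i=1}^n\{\mathbf 1(Y_i\le u)-\mathsf P(Y_i\le u)\}\Big|\le4\sqrt n.$$

**Proof.** Let $(Y_i')$ be an independent copy of $(Y_i)$. Let $\xi_1,\ldots,\xi_n$ be independent uniform signs, independent of both. By Jensen's inequality, replacing $\mathsf P(Y_i\le u)$ with $\mathbf 1(Y_i'\le u)$ does not decrease the left-hand side. Exchanging $Y_i$ and $Y_i'$ whenever $\xi_i=-1$ preserves their joint law. The left-hand side is therefore at most

$$\mathrm E\sup_u\Big|\sum_{i=1}^n\xi_i\{\mathbf 1(Y_i\le u)-\mathbf 1(Y_i'\le u)\}\Big|\le2\,\mathrm E\sup_u\Big|\sum_{i=1}^n\xi_i\mathbf 1(Y_i\le u)\Big|.$$

Condition on the $Y_i$ and arrange them in non-decreasing order. For every $u$, the last sum is then one of the positions $W_0,\ldots,W_n$ of a simple symmetric random walk. Doob's inequality [2, Chapter VII] gives $\mathrm E\max_{k\le n}W_k^2\le4\,\mathrm E\,W_n^2=4n$, and hence $\mathrm E\max_{k\le n}|W_k|\le2\sqrt n$. □
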